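\documentclass[12pt,reqno,a4paper]{amsart}
\usepackage{amssymb,amsmath}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\op}{o_{\mathbf{p}}(1)}
\newcommand{\toD}{\overset{\mathcal{D}}{\rightarrow}}
\newcommand{\toP}{\overset{\mathbf{p}}{\rightarrow}}
\newcommand{\eqD}{\overset{\mathcal{D}}{=}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\makeatletter
\renewcommand{\@biblabel}[1]{}
\makeatother
\begin{document}

\begin{center}
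{\Large \textbf{A short proof of the Gaussian approximation to an extreme
value index estimator under random right-truncation}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\noindent\textbf{Abstract}\medskip

\noindent We give a short proof of the Gaussian approximation, due to
Benchaira, Meraghni and Necir, to an estimator of the extreme value index of
randomly right-truncated data. Using the Cauchy--Schwarz inequality and an
induction, we show that the largest truncated observations are asymptotically
independent of the whole truncation sample. Each sample can then be treated on
its own by the ordinary central limit theorem. No empirical process, change of
threshold or tail dependence assumption is needed. As an application, we allow
arbitrary marginal estimators and unequal sample fractions.\medskip

\noindent\textbf{Keywords:} Asymptotic independence; Hill estimator; Maximal
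correlation; Random truncation.

\section{\textbf{Introduction}}\label{sec1}

\noindent Let $\bX$ and $\bY$ be independent positive random variables (rv's)
with continuous distribution functions (df's) $\bF$ and $\bG,$ whose tails
$\overline{\bF}:=1-\bF$ and $\overline{\bG}:=1-\bG$ vary regularly with negative
indices $-1/\gamma_{1}$ and $-1/\gamma_{2}.$ Consider independent copies
$(\bX_{i},\bY_{i}),$ $i\geq1,$ of this couple on a probability space
$(\Omega,\mathcal{A},\bP).$ Under random right-truncation, a couple is recorded
if $\bX_{i}\leq\bY_{i}$ and is lost otherwise. The successive recorded couples
$(X_{i},Y_{i}),$ $i\geq1,$ are independent copies of a couple $(X,Y)$ with law
\begin{equation}
p^{-1}\mathbf{1}(x\leq y)\,d\bF(x)\,d\bG(y),\qquad p:=\bP(\bX\leq\bY),
\label{law}
\end{equation}
and they are independent of the indicators $\mathbf{1}(\bX_{i}\leq\bY_{i}),$
$i\geq1.$ In particular they are independent of the number $n=n_{N}$ of couples
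recorded in the first $N$ trials, which tends to infinity almost surely
(a.s.) with $N.$\medskip

\noindent The df's $F$ of $X$ and $G$ of $Y$ are continuous and heavy-tailed,
with extreme value indices
$\gamma:=\gamma_{1}\gamma_{2}/(\gamma_{1}+\gamma_{2})$ and $\gamma_{2}.$ Solving
for $\gamma_{1},$ \cite{GS15} proposed the estimator
\[
\widehat{\gamma}_{1}(k,k^{\prime}):=\frac{\widehat{\gamma}(k)\,
\widehat{\gamma}_{2}(k^{\prime})}{\widehat{\gamma}_{2}(k^{\prime})
-\widehat{\gamma}(k)},
\]
built on the Hill estimators
\[
\widehat{\gamma}(k):=\frac{1}{k}\sum_{i=1}^{k}\log\frac{X_{n-i+1:n}}{X_{n-k:n}}
\quad\text{and}\quad
\widehat{\gamma}_{2}(k^{\prime}):=\frac{1}{k^{\prime}}\sum_{i=1}^{k^{\prime}}
\log\frac{Y_{n-i+1:n}}{Y_{n-k^{\prime}:n}},
\]
where $X_{i:n}$ and $Y_{i:n}$ are the increasing order statistics of the two
samples. Because $X$ and $Y$ are dependent, they obtained a normal limit only
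when one of $k,k^{\prime}$ is negligible with respect to the other.
\citet[Theorem 2.1]{BMN15} treated
$\widehat{\gamma}_{1}:=\widehat{\gamma}_{1}(k,k).$ They approximated it, jointly
with $X_{n-k:n}$ and $Y_{n-k:n},$ by functionals of two Wiener processes. To this
end they assumed the existence of the tail copula
\begin{equation}
R(x,y):=\lim_{t\downarrow0}t^{-1}\bP\left(\overline{F}(X)\leq tx,\
\overline{G}(Y)\leq ty\right),\qquad x,y\geq0, \label{R}
\end{equation}
and relied on the weighted approximation of the tail copula process of
\cite{EHL06}.\medskip

\noindent The closest earlier simplification is that of \cite{St19}. He
represents a Hill estimator by means of its counterpart with a non-random
threshold, obtains the joint limit of marginal Hill estimators from Lyapunov's
theorem and the Cram\'{e}r--Wold device, and applies it to truncated data. The
limit law in Corollary \ref{cor1} below should be credited to that paper and so,
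to our knowledge, should the observation that $R$ vanishes.
\citet[Theorem 2.2]{PS20} add the intermediate order statistics to the joint
limit, and \cite{DHS26} develop the passage to non-random thresholds into a
general theory. These works cover dependence structures far beyond
(\ref{law}).\medskip

\noindent We show that, in the model (\ref{law}), one can dispense with the
change of threshold, the joint limit theorem and the computation of
cross-covariances. The reason is the inequality
\begin{equation}
\bP(X>x\mid Y)\leq\overline{\bF}(x), \label{key}
\end{equation}
whose right-hand side does not involve $Y.$ It makes \emph{every} statistic of
the largest $X$'s asymptotically independent of \emph{every} statistic of the
$Y$'s, so that only the classical one-sample argument remains
\citep[see][Section 3.2]{dHF06}. The passage from (\ref{key}) to independence
borrows two known facts on maximal correlation. First, it is controlled by a
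Doeblin minorization \citep[see][Remark 3.2 and Theorem 3.2]{Ra16}. Second, it
does not grow when a couple is replaced by $n$ independent copies
(\citealp{CF63}; \citealp{Wi75}; see also \citealp{Pe10}). We prove both, in the
form we need, in a few lines. Our contribution is their use for truncated data,
which we have not met in the literature.\medskip

\noindent Section \ref{sec2} states the independence property and the Gaussian
approximation. Section \ref{sec3} applies the former to other estimators. Section
\ref{sec4} contains the proofs, and two standard lemmas, neither of which
involves truncation, are placed in the Appendix.

\section{\textbf{Main results}}\label{sec2}

\noindent We begin with the result that disposes of the dependence between the
samples. In it $n$ is non-random, which amounts to conditioning on $n_{N}.$

\begin{theorem}\label{Theorem1}
Let $k=k_{n}$ be positive integers with $k/n\rightarrow0.$ Then
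\[
\sup_{B,C}\left\vert \bP(B\cap C)-\bP(B)\bP(C)\right\vert \rightarrow0,
\text{ as }n\rightarrow\infty,
\]
where $B$ ranges over $\sigma(X_{n-k:n},\ldots,X_{n:n})$ and $C$ over
$\sigma(Y_{1},\ldots,Y_{n}).$ Moreover, the limit $(\ref{R})$ exists and
$R\equiv0.$
\end{theorem}

\noindent Let $U(z):=\inf\{x:\overline{F}(x)\leq1/z\}$ and
$U_{2}(z):=\inf\{y:\overline{G}(y)\leq1/z\},$ $z>1,$ be the tail quantile
functions. The Gaussian approximation requires the usual second-order condition:
for every $x>0,$
\begin{equation}
\begin{aligned}
\lim_{z\rightarrow\infty}\frac{1}{A(z)}\left(\frac{U(zx)}{U(z)}-x^{\gamma}\right)
&=x^{\gamma}\frac{x^{\tau}-1}{\tau},\\
\lim_{z\rightarrow\infty}\frac{1}{A_{2}(z)}\left(\frac{U_{2}(zx)}{U_{2}(z)}
-x^{\gamma_{2}}\right)&=x^{\gamma_{2}}\frac{x^{\tau_{2}}-1}{\tau_{2}},
\end{aligned}
\label{second-order}
\end{equation}
where $|A|$ and $|A_{2}|$ vary regularly with indices $\tau<0$ and $\tau_{2}<0.$

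\begin{theorem}[Benchaira, Meraghni and Necir]\label{Theorem2}
Suppose that $(\ref{second-order})$ holds and that the integers $k=k_{n}$ satisfy
$k\rightarrow\infty,$ $k/n\rightarrow0,$ $\sqrt{k}A(n/k)=O(1)$ and
$\sqrt{k}A_{2}(n/k)=O(1).$ Then $(\Omega,\mathcal{A},\bP)$ carries, for each $n,$
two independent standard Wiener processes $W_{i}=\{W_{i}^{(n)}(t),\ t\geq0\},$
$i=1,2,$ such that, as $n\rightarrow\infty,$
\begin{equation}
\begin{aligned}
\sqrt{k}\left(\frac{X_{n-k:n}}{U(n/k)}-1\right)&=\gamma W_{1}(1)+\op,\\
\sqrt{k}\left(\frac{Y_{n-k:n}}{U_{2}(n/k)}-1\right)&=\gamma_{2}W_{2}(1)+\op,
\end{aligned}
\label{quantiles}
\end{equation}
and
\begin{equation}
\begin{aligned}
&\sqrt{k}\left(\widehat{\gamma}_{1}-\gamma_{1}\right)-\mu(k)\\
&\quad=\int_{0}^{1}t^{-1}\left(cW_{1}(t)-c_{2}W_{2}(t)\right)dt
-cW_{1}(1)+c_{2}W_{2}(1)+\op,
\end{aligned}
\label{main}
\end{equation}
with $c:=\gamma_{1}^{2}/\gamma,$ $c_{2}:=\gamma_{1}^{2}/\gamma_{2}$ and
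\[
\mu(k):=\frac{c\sqrt{k}A(n/k)}{\gamma(1-\tau)}
-\frac{c_{2}\sqrt{k}A_{2}(n/k)}{\gamma_{2}(1-\tau_{2})}.
\]
In particular $\bE[W_{1}(s)W_{2}(t)]=0=R(s,t).$ A single pair $(W_{1},W_{2})$
serves for all $n$ if each sample is replaced by a suitable copy in law. These
assertions hold both for non-random $n$ and for $n=n_{N},$ $N\rightarrow\infty.$
\end{theorem}

\begin{corollary}\label{cor1}
If in addition $\sqrt{k}A(n/k)\rightarrow\lambda$ and
$\sqrt{k}A_{2}(n/k)\rightarrow\lambda_{2},$ then
\[
\sqrt{k}\left(\widehat{\gamma}_{1}-\gamma_{1}\right)\toD\mathcal{N}\left(
\frac{c\lambda}{\gamma(1-\tau)}-\frac{c_{2}\lambda_{2}}{\gamma_{2}(1-\tau_{2})},\
c^{2}+c_{2}^{2}\right).
\]
\end{corollary}

\noindent Theorem \ref{Theorem2} is Theorem 2.1 of \cite{BMN15} without its tail
dependence hypothesis, which always holds by Theorem \ref{Theorem1}. The wording
differs from theirs in two further respects, and both changes are necessary.

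\begin{remark}
In \cite{BMN15} the two terms of $\mu(k)$ are added. This is a misprint, since
equation (5.14) there also leads to a difference. The sign does matter. For
$\overline{\bF}(x)=(x^{-1}+x^{-5})/2$ and $\overline{\bG}(x)=x^{-1},$ $x\geq1,$
one finds
\[
\overline{F}(x)=(3x^{-2}+5x^{-6})/8\quad\text{and}\quad
\overline{G}(x)=(12x^{-1}-3x^{-2}-x^{-6})/8.
\]
Here $A(z)$ and $A_{2}(z)$ may be taken as non-zero multiples of $z^{-2}$ and
$z^{-1},$ so $k\sim n^{2/3}$ gives $\lambda=0$ and $\lambda_{2}\neq0.$ Also, the
variance in Corollary 2.1 of that paper, which reads $2c^{2}+2c_{2}^{2}$ when
$R\equiv0,$ has to be halved.
\end{remark}

\begin{remark}
The original statement does not say whether the Wiener processes vary with $n$ or
the data are redefined, as in a Skorokhod construction. We prove both versions.
One cannot keep both the processes and the data fixed. Indeed, the left-hand
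sides of (\ref{quantiles}) are symmetric functions of the observations, so a
limit in probability would be constant by the Hewitt--Savage zero-one law.
\end{remark}

\section{\textbf{Application: other estimators and sample fractions}}\label{sec3}

\noindent Since Theorem \ref{Theorem1} does not refer to the Hill estimator, any
two one-sample limit theorems may be combined. Let $\widetilde{\gamma}$ be a
function of $X_{n-k:n},\ldots,X_{n:n},$ where $k/n\rightarrow0,$ let
$\widetilde{\gamma}_{2}$ be a function of $Y_{1},\ldots,Y_{n},$ and put
$\widetilde{\gamma}_{1}:=\widetilde{\gamma}\widetilde{\gamma}_{2}/
(\widetilde{\gamma}_{2}-\widetilde{\gamma}).$

\begin{theorem}\label{Theorem3}
Suppose that $r_{n}(\widetilde{\gamma}-\gamma)\toD L$ and
$r_{n}(\widetilde{\gamma}_{2}-\gamma_{2})\toD L_{2},$ for some
$r_{n}\rightarrow\infty$ and some possibly degenerate rv's $L$ and $L_{2}.$ Then,
with $L$ and $L_{2}$ taken independent,
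\[
r_{n}\left(\widetilde{\gamma}_{1}-\gamma_{1}\right)\toD
\frac{c}{\gamma}L-\frac{c_{2}}{\gamma_{2}}L_{2}.
\]
\end{theorem}

\noindent For instance, $r_{n}=\sqrt{\min(k,k^{\prime})}$ covers
$\widehat{\gamma}_{1}(k,k^{\prime})$ whenever both Hill estimators are
asymptotically normal at their usual rates and $k/k^{\prime}$ has a limit in
$[0,\infty].$

\section{\textbf{Proofs}}\label{sec4}

\subsection{Proof of Theorem \ref{Theorem1}}

By (\ref{law}) we have, a.s.,
\[
\bP(X\leq x\mid Y)=\frac{\bF(\min(x,Y))}{\bF(Y)}\geq\bF(x),
\]
which is (\ref{key}). Fix $x>0$ and set $\epsilon:=\overline{\bF}(x)$ and
$X_{i}^{\ast}:=\max(X_{i},x).$ We claim that, for all $n\geq1$ and all bounded
Borel functions $f$ and $g,$ the rv's $S:=f(X_{1}^{\ast},\ldots,X_{n}^{\ast})$
and $T:=g(Y_{1},\ldots,Y_{n})$ satisfy
\begin{equation}
2\left\vert \Cov(S,T)\right\vert \leq\sqrt{\epsilon}\,(\Var S+\Var T).
\label{cov}
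\end{equation}

\noindent Let $n=1.$ Subtracting the constant $f(x),$ we may suppose that $S=0$
on $\{X_{1}\leq x\}.$ Then the Cauchy--Schwarz inequality and (\ref{key}) give
$(\bE[S\mid Y_{1}])^{2}\leq\epsilon\,\bE[S^{2}\mid Y_{1}],$ whence
\[
\Var\bE[S\mid Y_{1}]\leq\epsilon\,\bE[S^{2}]-(\bE S)^{2}\leq\epsilon\Var S.
\]
Thus $|\Cov(S,T)|=|\Cov(\bE[S\mid Y_{1}],T)|\leq(\epsilon\Var S\Var T)^{1/2},$
which implies (\ref{cov}).\medskip

\noindent For $n>1,$ condition on $\mathcal{G}:=\sigma(X_{n},Y_{n})$ to write
\[
\Cov(S,T)=\bE\left[\Cov(S,T\mid\mathcal{G})\right]
+\Cov\left(\bE[S\mid\mathcal{G}],\bE[T\mid\mathcal{G}]\right).
\]
As the couples are independent, the case $n-1$ applies to the conditional
covariance. For the same reason $\bE[S\mid\mathcal{G}]$ is a function of
$X_{n}^{\ast}$ and $\bE[T\mid\mathcal{G}]$ is a function of $Y_{n},$ so the case
$n=1$ applies to the last term. Since $\Var S$ and $\Var T$ split in the same way
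as the covariance, the two bounds add up to (\ref{cov}). The claim follows by
induction.\medskip

\noindent Now take $B$ and $C$ as in the theorem. Let $B^{\ast}$ be defined by
the same condition as $B,$ imposed on the $k+1$ largest of the $X_{i}^{\ast}.$
The indicators of $B$ and $B^{\ast}$ agree on $\{X_{n-k:n}>x\}.$ Applying
(\ref{cov}) to the indicators of $B^{\ast}$ and $C,$ we therefore get
\[
\left\vert \bP(B\cap C)-\bP(B)\bP(C)\right\vert
\leq\tfrac{1}{4}\,\overline{\bF}(x)^{1/2}+\bP(X_{n-k:n}\leq x).
\]
The last term is the probability that at most $k$ of $X_{1},\ldots,X_{n}$ exceed
$x.$ It tends to zero by the law of large numbers, because
$k/n\rightarrow0$ and $\overline{F}(x)>0.$ Letting $n\rightarrow\infty$ and then
$x\rightarrow\infty$ proves the first assertion. Finally, for $x,y>0,$ inequality
(\ref{key}) bounds the probability in (\ref{R}) by
$ty\,\overline{\bF}(U(1/(tx)))=o(t),$ while for $xy=0$ that probability is zero.
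Hence $R\equiv0.$\hfill$\square$

\subsection{Proof of Theorem \ref{Theorem2}}

We take $n$ non-random until the last paragraph. Write
$\widehat{\gamma}:=\widehat{\gamma}(k),$
$\widehat{\gamma}_{2}:=\widehat{\gamma}_{2}(k),$ $z:=n/k$ and
\[
\xi_{n}:=\frac{\sqrt{k}}{\gamma}\left(\frac{X_{n-k:n}}{U(z)}-1\right),\qquad
\eta_{n}:=\frac{\sqrt{k}}{\gamma}\left(\widehat{\gamma}-\gamma
-\frac{A(z)}{1-\tau}\right).
\]
Define $\xi_{n}^{\prime}$ and $\eta_{n}^{\prime}$ in the same way from the $Y$'s,
with $\gamma_{2},U_{2},A_{2},\tau_{2}.$\medskip

\noindent\textit{One sample.} The rv's $V_{i}:=\overline{F}(X_{i})$ are
independent and uniform on $(0,1),$ and $X_{i}=U(1/V_{i})$ a.s. With
$Q:=k/(nV_{k+1:n})$ and $\rho_{i}:=V_{k+1:n}/V_{i:n}\geq1,$ we thus have
\[
X_{n-k:n}=U(zQ)\quad\text{and}\quad X_{n-i+1:n}=U(zQ\rho_{i}),\quad 1\leq i\leq k.
\]
We use two elementary facts on uniform order statistics
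\citep[see, e.g.,][Chapter 1]{Re89}. First,
$V_{k+1:n}\eqD\Gamma_{k+1}/\Gamma_{n+1},$ where the $\Gamma_{j}$ are the partial
sums of independent standard exponential rv's. So, by the central limit theorem
and $k/n\rightarrow0,$
\[
\sqrt{k}\log Q\eqD\sqrt{k}\log(\Gamma_{n+1}/n)-\sqrt{k}\log(\Gamma_{k+1}/k)
\toD\mathcal{N}(0,1),
\]
and in particular $Q\toP1.$ Second, $(1/\rho_{1},\ldots,1/\rho_{k})$ is
independent of $Q$ and is distributed as an ordered uniform sample of size $k.$
So, by the central limit theorem and the law of large numbers,
\[
\frac{1}{\sqrt{k}}\sum_{i=1}^{k}(\log\rho_{i}-1)\toD\mathcal{N}(0,1)
\quad\text{and}\quad
\frac{1}{k}\sum_{i=1}^{k}\frac{\rho_{i}^{\tau}-1}{\tau}\toP\frac{1}{1-\tau}.
\]
On the event $\{Q\geq1/2\},$ whose probability tends to one, Lemma \ref{lem1}
applies at $x=Q$ and at every $x=Q\rho_{i}.$ It yields
\begin{align*}
\log\frac{X_{n-k:n}}{U(z)}&=\gamma\log Q+A(z)\,\op,\\
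\widehat{\gamma}&=\frac{\gamma}{k}\sum_{i=1}^{k}\log\rho_{i}
+A(z)\left(\frac{Q^{\tau}}{k}\sum_{i=1}^{k}\frac{\rho_{i}^{\tau}-1}{\tau}
+\op\right).
\end{align*}
Since $\sqrt{k}A(z)=O(1)$ and $e^{u}-1\sim u$ as $u\rightarrow0,$ we conclude
that
\[
(\xi_{n},\eta_{n})=\left(\sqrt{k}\log Q,\ \frac{1}{\sqrt{k}}\sum_{i=1}^{k}
(\log\rho_{i}-1)\right)+\op\toD\mathcal{N}(0,I_{2}),
\]
where $I_{d}$ is the identity matrix of order $d.$ The same argument, applied to
the $Y$'s, gives $(\xi_{n}^{\prime},\eta_{n}^{\prime})\toD\mathcal{N}(0,I_{2}).$
\medskip

\noindent\textit{Both samples.} By Theorem \ref{Theorem1}, the joint df of
$(\xi_{n},\eta_{n})$ and $(\xi_{n}^{\prime},\eta_{n}^{\prime})$ differs from the
product of their df's by $o(1).$ Hence
\begin{equation}
Z_{n}:=(\xi_{n},\eta_{n},\xi_{n}^{\prime},\eta_{n}^{\prime})
\toD\mathcal{N}(0,I_{4}). \label{joint}
\end{equation}
The map $h(u,v):=uv/(v-u)$ is smooth at $(\gamma,\gamma_{2}),$ with value
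$\gamma_{1}$ and gradient $(c/\gamma,-c_{2}/\gamma_{2}).$ The errors
$\widehat{\gamma}-\gamma$ and $\widehat{\gamma}_{2}-\gamma_{2}$ are
$O_{\mathbf{p}}(k^{-1/2}),$ so Taylor's formula for
$\widehat{\gamma}_{1}=h(\widehat{\gamma},\widehat{\gamma}_{2})$ gives
\begin{equation}
\sqrt{k}\left(\widehat{\gamma}_{1}-\gamma_{1}\right)-\mu(k)
=c\eta_{n}-c_{2}\eta_{n}^{\prime}+\op. \label{delta}
\end{equation}

\noindent\textit{The Wiener processes.} It remains to restate (\ref{joint}) in
the required form. For $w\in C[0,\infty),$ put
\[
\Phi(w):=\left(w(1),\ \int_{0}^{1}t^{-1}w(t)\,dt-w(1)\right),
\]
with $\Phi(w):=0$ if the integral is not absolutely convergent. For a standard
Wiener process $W,$ the integral $J:=\int_{0}^{1}t^{-1}W(t)\,dt$ converges
absolutely a.s., as $\bE|W(t)|\leq t^{1/2},$ and
\[
\bE[JW(1)]=1,\qquad
\bE[J^{2}]=\int_{0}^{1}\!\!\int_{0}^{1}\frac{\min(s,t)}{st}\,ds\,dt=2.
\]
So $\Phi(W)$ is $\mathcal{N}(0,I_{2}),$ and the limit in (\ref{joint}) is the law
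of $(\Phi(W_{1}),\Phi(W_{2}))$ for independent standard Wiener processes $W_{1}$
and $W_{2}.$ The rv $V_{n+1}$ is uniform and independent of $Z_{n}.$ Lemma
\ref{lem2}(i), with $\vartheta_{n}=V_{n+1},$ then provides such a pair on
$(\Omega,\mathcal{A},\bP),$ for each $n,$ with
\[
Z_{n}=\left(\Phi(W_{1}^{(n)}),\Phi(W_{2}^{(n)})\right)+\op.
\]
The first and third coordinates give (\ref{quantiles}). The other two, inserted
in (\ref{delta}), give (\ref{main}). Lemma \ref{lem2}(ii), with
$\vartheta=V_{1},$ gives in the same way the version with a single pair.\medskip

\noindent All the objects just constructed are functions of
$(X_{i},Y_{i})_{i\geq1},$ hence independent of $n_{N}.$ So the pair with index
$n_{N}$ still consists of independent standard Wiener processes. Moreover, if
$e_{n}\toP0$ is any of the remainders, then for $\delta>0,$
\[
\bP(|e_{n_{N}}|>\delta)=\sum_{m}\bP(n_{N}=m)\,\bP(|e_{m}|>\delta)\rightarrow0,
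\]
because $n_{N}\rightarrow\infty$ a.s. This settles the case
$n=n_{N}.$\hfill$\square$

\subsection{Proof of Corollary \ref{cor1}}

By the law of $\Phi(W)$ found above, the Gaussian term in (\ref{main}) is
$\mathcal{N}(0,c^{2}+c_{2}^{2}),$ and $\mu(k)$ converges to the stated
mean.\hfill$\square$

\subsection{Proof of Theorem \ref{Theorem3}}

As in (\ref{joint}), Theorem \ref{Theorem1} shows that
$r_{n}(\widetilde{\gamma}-\gamma,\widetilde{\gamma}_{2}-\gamma_{2})$ converges in
law to $(L,L_{2})$ with independent components. Taylor's formula for $h$ finishes
the proof.\hfill$\square$\bigskip

\noindent\textbf{Concluding notes}\medskip

\noindent The joint law of $(X,Y)$ entered the argument only through (\ref{key}),
and the only limit theorems applied to the data were the law of large numbers and
the central limit theorem for independent and identically distributed rv's. In
practice, confidence intervals for $\gamma_{1}$ call for no estimate of a tail
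copula. The method rests on the independence of $\bX$ and $\bY,$ which is part of
the model of \cite{BMN15}. For couples with a non-zero tail copula, the general
results quoted in Section \ref{sec1} are still needed.

\section{Appendix}

\begin{lemma}\label{lem1}
Under $(\ref{second-order})$ we have, as $z\rightarrow\infty$ and uniformly in
$x\geq1/2,$
\[
\log\frac{U(zx)}{U(z)}=\gamma\log x+A(z)\left(\frac{x^{\tau}-1}{\tau}+o(1)\right),
\]
and likewise for $U_{2}.$
\end{lemma}

\begin{proof}
Put $f(z):=\log U(z)-\gamma\log z.$ Since $A(z)\rightarrow0,$ condition
(\ref{second-order}) reads
\begin{equation}
\frac{f(zx)-f(z)}{A(z)}\rightarrow\frac{x^{\tau}-1}{\tau},\qquad x>0, \label{erv}
\end{equation}
where $A$ has constant sign near infinity.\footnote{This is usually included in
the condition, and it is automatic. By (\ref{erv}) at $2,$ $x$ and $2x,$ we have
$A(zx)/A(z)\rightarrow x^{\tau}>0.$ So $2+\operatorname{sign}A(z),$ which for
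large $z$ equals the measurable function $2+\operatorname{sign}(f(2z)-f(z)),$
varies slowly. Uniform convergence on $1\leq x\leq2$ makes it eventually
constant.} For a measurable $f$ and $\tau<0,$ relation (\ref{erv}) implies that
$f(\infty)$ exists in $\mathbb{R}$ and that $b:=f-f(\infty)$ satisfies
$b\sim A/\tau$ \citep[Theorem B.2.2]{dHF06}. Thus $|b|$ varies regularly with
negative index $\tau,$ and for such a function the convergence
$b(zx)/b(z)\rightarrow x^{\tau}$ is uniform on $[1/2,\infty)$
\citep[Theorem 1.5.2]{BGT87}. Now write
$f(zx)-f(z)=b(z)\left(b(zx)/b(z)-1\right).$
\end{proof}

\begin{lemma}\label{lem2}
Let $D_{n}$ and $W$ be random elements of Polish spaces, and let $\psi_{n}$ and
$\Psi$ be Borel maps into $\mathbb{R}^{d}$ with
$Z_{n}:=\psi_{n}(D_{n})\toD\Psi(W).$
\begin{enumerate}
\item[(i)] If $\vartheta_{n}$ is a uniform rv independent of $Z_{n},$ there are
$W^{(n)}\eqD W,$ each a function of $(Z_{n},\vartheta_{n}),$ such that
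$Z_{n}-\Psi(W^{(n)})\toP0.$
\item[(ii)] If $\vartheta$ is a uniform rv, there are
$\widetilde{D}_{n}\eqD D_{n}$ and $\widetilde{W}\eqD W,$ all functions of
$\vartheta,$ such that
$\psi_{n}(\widetilde{D}_{n})\rightarrow\Psi(\widetilde{W})$ a.s.
\end{enumerate}
\end{lemma}

\begin{proof}
This is a standard combination of Skorokhod's representation and the transfer
theorem \citep[Theorems 4.30 and 6.10]{Ka02}. The former gives, on some
probability space, $\widetilde{Z}_{n}\eqD Z_{n}$ and $\widetilde{Z}\eqD\Psi(W)$
with $\widetilde{Z}_{n}\rightarrow\widetilde{Z}$ a.s. We add to that space an
independent uniform rv. The latter says that, if $\alpha$ and $\beta$ are random
elements of Polish spaces, $\alpha^{\prime}\eqD\alpha,$ and $\theta$ is uniform
and independent of $\alpha^{\prime},$ then some Borel function $\beta^{\prime}$
of $(\alpha^{\prime},\theta)$ satisfies
$(\alpha^{\prime},\beta^{\prime})\eqD(\alpha,\beta).$ Use it to choose in turn
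$\widetilde{W},$ $W^{(n)}$ and $\widetilde{D}_{n}$ with
\[
(\widetilde{Z},\widetilde{W})\eqD(\Psi(W),W),\quad
(Z_{n},W^{(n)})\eqD(\widetilde{Z}_{n},\widetilde{W}),\quad
(\widetilde{Z}_{n},\widetilde{D}_{n})\eqD(Z_{n},D_{n}).
\]
Then $\widetilde{Z}=\Psi(\widetilde{W})$ a.s., so that
$Z_{n}-\Psi(W^{(n)})\eqD\widetilde{Z}_{n}-\widetilde{Z},$ which proves (i). Also
$\psi_{n}(\widetilde{D}_{n})=\widetilde{Z}_{n}\rightarrow\Psi(\widetilde{W})$
a.s. This proves (ii), because the law of
$(\widetilde{W},\widetilde{D}_{1},\widetilde{D}_{2},\ldots),$ like any law on a
Polish space, is that of a Borel function of $\vartheta.$
\end{proof}

\end{document}
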